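\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\half}{\frac{1}{2}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\reals}{\mathbb{R}}

\begin{document}
\title{Exact Conversions for Stochastic Games with \\ LimSup and LimInf Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chatterjee and Henzinger solve Markov decision processes (MDPs) with limsup
and liminf objectives by converting them into MDPs that pay on absorption.
We ask whether turn-based stochastic games have such conversions, and whether
they can be built before the rewards are known.
From the graph alone of a game with $n$ states and $m$ edges, we build a
stopping game with $O(n^2m)$ states that has exactly the same limsup
(resp.\ liminf) values, for all rewards and all transition probabilities on
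that graph.
Mixing the two objectives costs more.
For $\lambda\limsup+(1-\lambda)\liminf$ with $0<\lambda<1$, the worst-case size
of an exact, reward-independent conversion is $n^{\Theta(\log n)}$.
The lower bound is unconditional and holds already for deterministic games.
For MDPs, polynomial size suffices.
\end{abstract}

\section{Introduction}

In a \emph{turn-based stochastic game}, a token is moved forever along the
edges of a finite graph by a maximizing player~1, a minimizing player~2, and
chance.
Every state has a real reward.
The \emph{limsup} objective pays the greatest reward seen infinitely often,
and the \emph{liminf} objective pays the least.
\emph{Stopping games} are much simpler: however the players behave, the token
reaches an absorbing state with probability~1, and that state determines the
payoff.
The values of a stopping game are the unique solution of a system of
equations built from maxima, minima and averages.

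Chatterjee and Henzinger~\cite{CH08} solve MDPs by what they call the
\emph{limsup conversion} and the \emph{liminf conversion}.
These add absorbing exits to the MDP, and the payoff of each exit is found by
a graph algorithm that inspects the rewards.
The conversions preserve the values exactly and never read the transition
probabilities.
For games, \cite{CH08} gives no conversion, and guesses a strategy instead.
We ask: \emph{can a game be converted into a stopping game with exactly the
same values, and how large must the result be?}
If the conversion may read the whole input, then it can simply solve the game.
We therefore require one stopping game that is correct for all reward
functions.

We answer the question for limsup, for liminf, and for the \emph{compromise}
objectives $\lambda\limsup+(1-\lambda)\liminf$ between them.
Let the game have $n$ states and $m$ edges.
\begin{enumerate}
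\item For limsup and for liminf, $O(n^2m)$ states suffice
(Theorem~\ref{thrm:limsup}).
The construction reads only the graph, and its probabilistic states are copies
of the original ones.
\item For compromise objectives, $n^{O(\log n)}$ states suffice
(Theorem~\ref{thrm:mixed}).
If an absorbing state may pay a function of two rewards, then the same
construction serves every nondecreasing function of limsup and liminf.
For MDPs with compromise objectives, polynomial size suffices
(Theorem~\ref{thrm:mdp}).
\item For every $0<\lambda<1$, some deterministic games need
$n^{\Omega(\log n)}$ states, even if the stopping game may use arbitrary real
probabilities (Theorem~\ref{thrm:lower}).
\end{enumerate}
Thus limsup and liminf have polynomial conversions, but their average does not.

Our stopping games force termination without leaking probability.
Before each random move, one player names an outcome.
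A counter decreases if that outcome occurs, and the counters are refilled
otherwise.
Optimal play never needs more than the counters allow, while a long run of
named outcomes ends the game.
The lower bound uses a game in which every play pays~0, and turns any
conversion of it into a communication protocol.

\medskip\noindent{\bf Related work.}
The earlier reductions of these games to stopping games that we know of perturb
the values.
Condon~\cite{Con92} makes a reachability game stopping by adding exponentially
small stopping probabilities; the numerical difficulties this causes are
discussed in~\cite{KRSW20}.
Andersson and Miltersen~\cite{AM09}, and more directly Berthon, Katoen and
Zhou~\cite{BKZ25}, reduce stochastic parity games to reachability games in
polynomial time, using small probabilities that depend on those of the input.
Theorem~\ref{thrm:limsup} removes both the error and this dependence for
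reachability, B\"uchi, coB\"uchi, limsup and liminf objectives.
Theorem~\ref{thrm:mixed} does so for parity objectives, at quasi-polynomial
cost.
Akian and Gaubert~\cite{AG13} give an exact transformation for mean-payoff
games in which one state recurs under all strategies; it depends on the
probabilities.
Limsup and liminf values can now be approximated in polynomial time even in
concurrent games~\cite{ACIT26}.
Our results concern exact representation, and we claim no better running time.

We use several known ideas.
Letting a player pick the successor of a probabilistic state comes from the
qualitative reduction of~\cite{CJH03}, the counters from progress
measures~\cite{Jur00}, and the option to stop from the leavable games
of~\cite{MS96}.
Our nested orderings adapt those of Bourdoncle~\cite{Bou93} to MDPs.
The logarithmically many registers follow the quasi-polynomial algorithms for
parity games~\cite{CJKLS17}, especially Lehtinen's~\cite{Leh18,Par20}.
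Those algorithms compare priorities, which a reward-independent construction
cannot do.
Compromise objectives are studied in~\cite{Gim07}.
Our lower bound combines an argument in the style of Karchmer and
Wigderson~\cite{KW90} with the lifting theorem of~\cite{GGKS20}.
The quasi-polynomial lower bound of~\cite{CDFJLP19} concerns a different model,
separating automata.

\section{Definitions}

We follow the notation of~\cite{CH08}.

\medskip\noindent{\bf Game graphs.}
A \emph{$2\half$-player game graph} $G=((S,E),(S_1,S_2,S_P),\delta)$ has a
finite directed graph $(S,E)$ in which each state $s$ has a nonempty set $E(s)$
of successors.
Player~1 (he) chooses the successor in $S_1$, and player~2 (she) chooses it in
$S_2$.
At $s\in S_P$ it is drawn from a distribution $\delta(s)$ with support $E(s)$.
We put $n=|S|$ and $m=|E|$.
The game is \emph{deterministic} if $S_P=\emptyset$, and an \emph{MDP} if only
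one player has choices.

\medskip\noindent{\bf Plays and strategies.}
A \emph{play} $\omega$ is an infinite path, and $\Inf(\omega)$ is the set of
states it visits infinitely often.
Strategies may use the history and may randomize.
A \emph{pure memoryless} strategy fixes one successor for each state of its
player.
Fixing such a strategy $\sigma$ in $G$ leaves an MDP $G_\sigma$.

\medskip\noindent{\bf Quantitative objectives.}
Let $r:S\to\reals$ be a reward function, and let $\varphi:\reals^2\to\reals$ be
nondecreasing in both arguments.
For nonempty $U\subseteq S$ put
\[
f(U)=\varphi(\max r(U),\min r(U)).
\]
The \emph{mixed objective} given by $\varphi$ and $r$ pays $f(\Inf(\omega))$ to
player~1.
The \emph{$\lambda$-compromise} objective has
$\varphi(a,b)=\lambda a+(1-\lambda)b$, where $0\le\lambda\le1$.
It is limsup for $\lambda=1$ and liminf for $\lambda=0$.

\medskip\noindent{\bf Values and optimal strategies.}
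The \emph{value} $v(s)$ is the supremum over player-1 strategies of the
infimum over player-2 strategies of the expected payoff from $s$.
A strategy is \emph{optimal} if it guarantees $v(s)$ to its player from every
state $s$.

\begin{theorem}[\cite{GK}]\label{thrm:det}
In every $2\half$-player game with a mixed objective, both players have pure
memoryless optimal strategies.
\end{theorem}

Gimbert and Kelmendi prove that the maximizer has such a strategy for every
bounded Borel payoff that ignores finite prefixes and is \emph{submixing}: a
shuffle of two sequences pays at most the larger of their payoffs.
This applies to $f$ and to $-f$, because
\[
\min(f(U),f(U'))\le f(U\cup U')\le\max(f(U),f(U')).
\]
For the first inequality take the set that contains the least reward, and for
the second the set that contains the greatest.

\medskip\noindent{\bf Stopping games and conversions.}
A \emph{stopping game} $H$ is a $2\half$-player game graph with absorbing
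\emph{terminals} that are reached with probability~1, from every state and
under all strategies.
A play pays the payoff of its terminal.
(With positive payoffs, and reward~0 elsewhere, this is the max objective
of~\cite{CH08}.)
Theorem~\ref{thrm:det} applies to stopping games as well.

A \emph{conversion} of $G$ for the $\lambda$-compromise objective is a stopping
game $H$ with terminals labelled by states of $G$, and with a state $\bar s$
for each $s\in S$, such that the following holds for \emph{every}
$r:S\to\reals$.
If each terminal labelled $t$ pays $r(t)$, then the value of $\bar s$ in $H$ is
$v(s)$, for all $s\in S$.

A stopping game is \emph{built from the graph of $G$} if its states, edges and
labels depend only on $(S,E)$ and $(S_1,S_2,S_P)$, and each of its
probabilistic states copies, in a fixed way, the distribution of a state of
$G$.
Our lower bound does not assume this property.

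\section{The Size of Conversions for $2\half$-Player Games}

We first arrange the end components of an MDP along a line.
We then use this arrangement to convert games with limsup and liminf
objectives, and games with mixed objectives.
The last two subsections treat MDPs and the lower bound.

\subsection{Basic results on MDPs}

\noindent{\bf End components.}
A nonempty set $U$ of states of an MDP is an \emph{end component} if it
contains all successors of its probabilistic states, and from each state of $U$
to each state of $U$ there is a nonempty path inside $U$.
Under every strategy, $\Inf(\omega)$ is almost surely an end component.
From a state of an end component $U$, the player can ensure that
$\Inf(\omega)=U$ almost surely~\cite[Lemmas~1 and~2]{CH08}.

\medskip\noindent{\bf Nested orderings.}
A \emph{nested ordering} of an MDP with rewards consists of a bijection
$\num:S\to\{1,\dots,n\}$, a \emph{named successor} for every probabilistic
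state, and a family of sets of consecutively numbered states, called
\emph{intervals}.
The first state of an interval is its \emph{head}.
The \emph{named edges} are the edges from probabilistic states to their named
successors, and all edges from the other states.
An edge $(s,t)$ \emph{descends} if $\num(t)<\num(s)$.
We require the following.
\begin{enumerate}
\item Any two intervals are disjoint or nested, and different intervals have
different heads. We write $I(s)$ for the interval with head $s$.
\item Every interval is an end component, and its head has the greatest reward
in it.
\item Every named edge $(s,t)$ descends, unless $s$ is a head and $t\in I(s)$.
\end{enumerate}

\begin{lemma}\label{lemm:order}
Every MDP with a reward function has a nested ordering.
\end{lemma}
\begin{proof}
We order every set $R\subseteq S$ by induction on $|R|$, counting the edges
that leave $R$ as descending.
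For $R\neq\emptyset$, let $Z$ be a bottom strongly connected component of the
graph induced by $R$.
Every edge that leaves $Z$ also leaves $R$.

Suppose $Z$ is an end component, and let $t$ have the greatest reward in $Z$.
List $t$, then the ordering of $Z\setminus\{t\}$, then the ordering of
$R\setminus Z$.
Add the interval $Z$, and name any successor of $t$ if $t$ is probabilistic.

Otherwise $Z$ contains a state $t$ that either has no successor in $R$, or is
probabilistic and has a successor outside $R$.
If $t$ is probabilistic, name a successor outside $R$.
List $t$, then the ordering of $R\setminus\{t\}$.

In both cases the named edges from $t$ satisfy condition~3.
An edge that leaves a recursively ordered part goes to an earlier part or
leaves $R$.
Hence all three conditions are inherited.
\qed
\end{proof}

Now fix a game $G$ with a mixed objective, and pure memoryless optimal
strategies $\sigma$ and $\pi$ for players~1 and~2.
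Fix nested orderings of $G_\sigma$ and $G_\pi$, with numberings $\num_1$ and
$\num_2$.
These objects are used only in the proofs, never in the constructions.
For an interval $I$ of either MDP, let $\Out(I)$ be the set of states outside
$I$ that are successors, in that MDP, of states in $I$.

\begin{lemma}\label{lemm:values}
The following assertions hold.
\begin{enumerate}
\item For $s\in S_P$ we have $v(s)=\sum_t\delta(s)(t)\,v(t)$.
For $s\notin S_P$ we have $v(t)\ge v(s)$ on all edges $(s,t)$ of $G_\sigma$,
and $v(t)\le v(s)$ on all edges $(s,t)$ of $G_\pi$.
\item On every end component $U$ of $G_\sigma$ (resp.\ $G_\pi$), the function
$v$ is constant, and it is at most (resp.\ at least) $f(U)$.
\item If $I$ is an interval of $G_\sigma$ (resp.\ $G_\pi$), then every state of
$\Out(I)$ precedes all of $I$, and its value is at least (resp.\ at most) the
value on $I$.
\end{enumerate}
\end{lemma}
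\begin{proof}
The function $v$ is also the value function of $G_\sigma$ and of $G_\pi$.
The objective ignores prefixes, so part~1 consists of their optimality
equations.

In an end component $U$ of $G_\sigma$, the set of states where $v$ is greatest
is closed under the edges inside $U$, by part~1.
So it equals $U$.
Player~2 can force $\Inf(\omega)=U$ against $\sigma$, so $v\le f(U)$ on $U$.
The case of $G_\pi$ is symmetric.

An edge that leaves an interval $I$ starts at a non-probabilistic state, so it
is named and part~1 applies to it.
Every interval with its head in $I$ is contained in $I$, so the edge descends.
As $I$ is consecutive, its target precedes $I$.
\qed
\end{proof}

\subsection{Games with limsup and liminf objectives}

\begin{remark}
Exits for player~1, as in~\cite{CH08}, do not suffice in games.
Let a player-1 state $a$ lead to a player-2 state $b$, both with reward~2.
From $b$ the play returns to $a$, or enters a lottery that ends in an absorbing
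state with reward~3 (probability $p$) or~1 (probability $1-p$).
The limsup value of $a$ is $\min(2,1+2p)$.
If only exits are paid, then player~2 always returns to $a$.
So exit payoffs that ignore $p$ give a value that ignores $p$.
\end{remark}

\noindent{\bf Informal description of the construction.}
The players simulate $G$, and each has a counter.
Either player may spend a unit to name the outcome of the next move.
Player~1 may instead ask for a settlement, which we call a trial.
For limsup the trial simply pays the current reward.
We allow general trials because the next subsection needs them.

\medskip\noindent{\bf Trials.}
For each $s\in S$, let a \emph{trial} $T_s$ be given.
This is a finite acyclic deterministic game that ends in a terminal, or in an
\emph{appeal} by one of the players at a state of $G$.
No player is ever forced to appeal.
The trials are \emph{sound} if the following conditions hold.
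\begin{description}
\item[(T1)] If $s$ is the head of an interval $I$ of $G_\sigma$, then player~1
can ensure that $T_s$ ends with a payoff at least $v(s)$, with his appeal in
$\Out(I)$, or with her appeal in $I\cup\Out(I)$.
\item[(T2)] If $s$ lies in an interval $I$ of $G_\pi$, then player~2 can ensure
that $T_s$ ends with a payoff at most $v(s)$, with her appeal in $\Out(I)$, or
with his appeal in $I\cup\Out(I)$.
\end{description}

\medskip\noindent{\bf Transformation to a stopping game.}
The game $H$ has \emph{main positions} $(s,i,j)$ with $s\in S$ and
$0\le i,j\le n$, and we put $\bar s=(s,n,n)$.
When a player \emph{leads a move from $s$ with counters $(i',j')$}, the
following happens.
\begin{itemize}
\item If $s\notin S_P$, then the owner of $s$ chooses $t\in E(s)$, and the play
goes to $(t,i',j')$.
\item If $s\in S_P$, then the leader names some $t\in E(s)$, and a state $u$ is
drawn from $\delta(s)$.
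The play goes to $(t,i',j')$ if $u=t$, and to $(u,n,n)$ otherwise.
\end{itemize}
At $(s,i,j)$, player~2 may lead a move from $s$ with counters $(i-1,n)$.
If she does not, then player~1 either leads a move from $s$ with counters
$(i,j-1)$, or opens $T_s$.
In that trial, her appeal at $t$ goes to $(t,i-1,n)$, and his appeal at $t$
goes to $(t,i,j-1)$.
Options that would make a counter negative are unavailable.

\begin{lemma}\label{lemm:main}
The game $H$ is stopping.
If the trials are sound, then the value of $\bar s$ in $H$ is $v(s)$, for all
$s\in S$.
\end{lemma}
\begin{proof}
As long as every draw gives the named state, $(i,j)$ decreases
lexicographically from one main position to the next.
Hence, from every state and under all strategies, a terminal is reached within
a bounded number of steps with probability bounded away from~0.
So $H$ is stopping.

\emph{Player~1.}
He always follows $\sigma$ in the simulated moves, and maintains
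$j\ge\num_1(s)$.
Setting $j$ to $n$ preserves this invariant, and this is what happens when
player~2 leads or appeals, or when a draw differs from the named state.
Suppose player~2 does not lead.
If $s$ is not a head in $G_\sigma$, then he leads, naming the named successor
if $s$ is probabilistic.
He can do so since $j\ge1$, and the invariant is preserved since the named
edges from $s$ descend.
If $s$ is a head, then he opens the trial and plays as in (T1).
His appeals are available, and preserve the invariant by
Lemma~\ref{lemm:values}(3).

Consider the values $v(s)$ at successive main positions, continued by the
terminal payoff once the game has ended.
By Lemma~\ref{lemm:values} and (T1), they form a bounded submartingale.
So the expected payoff from $\bar s$ is at least $v(s)$.

\emph{Player~2.}
If $s$ lies in no interval of $G_\pi$, put $\rho(s)=\num_2(s)$.
Otherwise let $\rho(s)$ be the number of the head of the maximal interval that
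contains $s$.
Thus $1\le\rho(s)\le\num_2(s)$.
She always follows $\pi$ in the simulated moves, and maintains $i\ge\rho(s)$.
A draw that differs from the named state sets $i=n$, which preserves this.

If $s$ lies in no interval, then she leads, naming the named successor if $s$
is probabilistic.
The named edges from $s$ descend, so they decrease $\rho$.
If $s$ lies in a maximal interval $I$, then she does not lead, and plays any
trial as in (T2) for $I$.
The state of the next main position then lies in $I$, where $\rho$ is
unchanged, or in $\Out(I)$, where $\rho$ is smaller.
Her counter decreases only in the second case.
So the invariant is preserved.
The sequence considered above is now a bounded supermartingale, and the
expected payoff from $\bar s$ is at most $v(s)$.
\qed
\end{proof}

For the limsup objective, let $T_s$ consist of a single terminal labelled $s$.
If $s$ is the head of an interval $I$ of $G_\sigma$, then
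$r(s)=\max r(I)\ge v(s)$.
If $s$ lies in an interval $I$ of $G_\pi$, then $r(s)\le\max r(I)\le v(s)$.
So these trials are sound for all $r$ and $\delta$.
Each main position $(s,i,j)$ needs $O(|E(s)|)$ auxiliary states.
For liminf, exchange the players in $G$, apply the construction, and exchange
the players in the result.
This is correct since $\liminf(r)=-\limsup(-r)$.
We have proved the following.

\begin{theorem}\label{thrm:limsup}
Every $2\half$-player game graph $G$ has a conversion with $O(n^2m)$ states for
the limsup objective, and one for the liminf objective.
Both are built from the graph of $G$, in polynomial time.
\end{theorem}

Reachability is the special case of limsup in which the targets are absorbing
with reward~1, and all other rewards are~0.
So every reachability game can be made stopping with no change in its values
and no new probabilities.

\subsection{Games with mixed objectives}

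The terminals are now pairs $(p,q)\in S\times S$, and $(p,q)$ pays
$\varphi(r(p),r(q))$.

\medskip\noindent{\bf Informal description of the trial.}
Player~1 cuts the play into segments at $O(\log n)$ levels.
At the end of a segment he may offer to settle for a high reward recorded by
him and a low reward recorded by her.
The trial has no randomness: he resolves the probabilistic states himself.
In return, she may answer an offer by rewinding to any successor of a
probabilistic state of the segment, provided she has recorded that successor.
When she does so, he keeps his high reward.

\medskip\noindent{\bf The trial $T_s$.}
Let $L=\lfloor\log_2n\rfloor+1$.
A \emph{configuration} consists of a current state $t$ and, for each level
$k\in\{0,\dots,L\}$, registers $p_k,q_k\in S$ and $e_k\in S\cup\{\bot\}$ and a
counter $c_k\in\{0,\dots,n\}$.
Initially $t=p_k=q_k=s$, $e_k=\bot$ and $c_k=0$.
A \emph{round} has five steps.
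\begin{enumerate}
\item Player~2 may appeal at $t$. If she does not, player~1 may.
\item Player~1 may overwrite any of the $p_k$ with $t$.
Player~2 may overwrite any of the $q_k$ with $t$ and, if $t\in S_P$, any of the
$e_k$ with successors of $t$.
\item Player~1 chooses the \emph{level} $k$ of the round.
He either increments $c_k$, which requires $c_k<n$, or makes an \emph{offer}.
Player~2 answers an offer by \emph{accepting}, which leads to the terminal
$(p_k,q_k)$, by \emph{declining}, or, if $e_k\ne\bot$, by \emph{rewinding}.
\item Let $u=e_k$ if she rewinds, and $u=t$ otherwise.
For all $l\le k$, set $p_l=q_l=u$ and $e_l=\bot$, except that a rewind leaves
$p_k$ unchanged.
For all $l<k$, set $c_l=0$.
\item After a rewind, the next state is $u$.
Otherwise it is a successor of $t$, chosen by player~2 if $t\in S_2$ and by
player~1 if $t\in S_1\cup S_P$.
\end{enumerate}
There are $M=n^{O(\log n)}$ configurations.
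A clock ends the trial after $M$ rounds, and player~1 then chooses any
terminal.
So $T_s$ is acyclic and has $n^{O(\log n)}$ states.

\begin{lemma}\label{lemm:T1}
The trials satisfy (T1).
\end{lemma}
\begin{proof}
We use the nested ordering of $G_\sigma$, and put $I=I(s)$.
An interval $J$ has \emph{level} $k$ if $2^{k-1}\le|J|<2^k$.
A head has the level of its interval, and all other states have level~0.

Player~1 follows $\sigma$ at his own states, and chooses the named successor at
probabilistic states.
He appeals exactly when $t\notin I$.
Otherwise he chooses the level $k$ of $t$.
He makes an offer if all of the following hold:
\begin{itemize}
\item $k\ge1$;
\item the latest earlier round of level at least $k$ exists and has level $k$;
\item $I(p_k)$ and $I(t)$ intersect.
\end{itemize}
In that case he first overwrites $p_k$ with $t$ if $I(t)$ is the larger of the
two intervals.
In all other cases he increments $c_k$.
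He makes no other overwrites.
If the clock runs out, he takes the best terminal, which pays at least $v(s)$.

We use the following observation twice.
Let $J$ be an interval.
Suppose that each step of a sequence of states either descends, or stays inside
an interval that is contained in $J$ or disjoint from $J$.
Then \emph{the sequence does not return to $J$ after leaving it}.
Indeed, it can leave $J$ only for a state that precedes $J$, and no step leads
from such a state to one that does not precede $J$.

\emph{The offers.}
After a round of level~0, the next state is reached along a descending edge.
We prove by induction on the rounds that every offer pays at least $v(s)$, and
that the following holds.
\begin{quote}
$(*)$ After a round of level $k\ge1$ at $t$, the register $p_k$ is a head of
level $k$ with $t\in I(p_k)\subseteq I$.
The next state lies in $I(p_k)$, or is reached from $t$ along a descending edge
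of $G_\sigma$.
\end{quote}
If the round has no rewind, then $p_k=t$ afterwards, and $(*)$ is condition~3
of nested orderings.
Now consider an offer of level $k$ at $t$.
Let $t_0$ be the state of the previous round of level $k$, and let $J$ be the
larger of $I(p_k)$ and $I(t)$.
Both $t_0$ and $t$ lie in $J$.
By $(*)$, the step from $t_0$ descends or stays in $J$.
Each further step up to $t$ descends or stays in an interval of level less than
$k$, and such an interval is contained in $J$ or disjoint from it.
By the observation, all current states from $t_0$ to $t$ lie in $J$.

Hence $q_k\in J$.
As $J$ is an end component, also $e_k\in J\cup\{\bot\}$.
At the time of the offer, $p_k$ is the head of $J$.
So the offer pays at least $f(J)$, and $f(J)\ge v(s)$ by
Lemma~\ref{lemm:values}(2).
A rewind keeps $p_k$ and stays in $J$, which proves $(*)$.
It also follows from $(*)$ that the first current state outside $I$ lies in
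$\Out(I)$.

\emph{The counters.}
It remains to show that his increments are allowed.
We show that he increments $c_k$ at most $n$ times in any stretch of
consecutive rounds of level at most $k$.
For $k=0$ this holds because the states descend.
For $k\ge1$, let $K$ be maximal among the intervals of level $k$.
Every interval of level at most $k$ is contained in $K$ or disjoint from it.
So the stretch does not return to $K$ after leaving it.
Any two intervals of level $k$ inside $K$ intersect, since each has at least
$2^{k-1}$ states and $|K|<2^k$.
Therefore only the first round of level $k$ that the stretch spends in $K$ can
be an increment.
There are at most $n$ such intervals $K$.
\qed
\end{proof}

\begin{lemma}\label{lemm:T2}
The trials satisfy (T2).
\end{lemma}
\begin{proof}
Let $s$ lie in an interval $I$ of $G_\pi$.
Player~2 follows $\pi$, appeals exactly when $t\notin I$, and accepts exactly
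the offers that pay at most $v(s)$.
Rewinds stay in $I$, because $I$ is an end component.
So the first current state outside $I$ lies in $\Out(I)$, and every way of
ending the trial is allowed by (T2), except for the clock.

Remove the clock.
We show that she can use her remaining choices to force the trial to end.
This is a reachability game on a finite graph.
If she wins it, then she wins it without repeating a configuration, and so
within $M$ rounds, as required.
If she does not, then player~1 has a pure strategy that keeps the trial going
forever against all her remaining choices.
Fix such a strategy.
We derive a contradiction by letting her play at random.

A \emph{$k$-segment} begins at the start or after a round of level at least
$k$, and ends with the next such round.
For every $k$, she overwrites $q_k$ whenever $r(t)<r(q_k)$.
When a probabilistic state occurs for the first time in the current
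$k$-segment, she overwrites $e_k$, with probability $1/2$, by a uniformly
chosen successor.
She never overwrites $e_k$ otherwise.
When she can either decline or rewind, she tosses a fair coin.

Let $U\subseteq I$ be the set of states that are current infinitely often, and
let $k^*$ be the highest level chosen infinitely often.
The counter $c_{k^*}$ is reset only finitely often, so all late rounds of level
$k^*$ are offers.
We show that $U$ is almost surely an end component of $G_\pi$.
We use a standard consequence of L\'evy's zero-one law: if an event has
conditional probability at least $\varepsilon>0$ at each opportunity, then
almost surely it occurs infinitely often if there are infinitely many
opportunities.

\emph{Closure.}
Fix a level $k$, a state $t\in S_P$, and a successor $u$ of $t$.
Suppose $t$ occurs for the first time in a $k$-segment.
With conditional probability at least $2^{-n-1}/n$, she writes $u$ into $e_k$,
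keeps it there for the rest of the segment, and rewinds if the segment ends
with an offer of level $k$.
This holds for every $k$, so it applies to $k^*$.
Hence, almost surely, $t\in U$ implies $u\in U$.

\emph{Connectivity.}
Call a round \emph{clean} if, for each level $l$, the first round of level $l$
from this round on (if any) has no rewind.
Each round is clean with conditional probability at least $2^{-L-1}$.
So, almost surely, every $t\in U$ is the state of infinitely many clean rounds.
Take one so late that only states of $U$ occur from then on.
The first round of each level $l$ erases $e_l$.
Hence every later rewind goes to a successor of a state that has occurred from
the clean round on.
By induction, every later state is reachable from $t$ by a nonempty path of
$G_\pi$ inside $U$.
This includes every state of $U$.

So $U$ is an end component, and $f(U)\le v(s)$ by Lemma~\ref{lemm:values}(2).
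After a late clean round, the next round of level $k^*$ puts a state of $U$
into $p_{k^*}$, and from then on $p_{k^*}$ stays in $U$.
Infinitely many $k^*$-segments contain a state with the least reward in $U$.
The offer that ends a late one pays at most $f(U)\le v(s)$.
She accepts it, which is a contradiction.
\qed
\end{proof}

The trials refer to none of $r$, $\delta$ and $\varphi$.
For the $\lambda$-compromise objective, the terminal $(p,q)$ can be replaced by
a lottery that goes to a terminal labelled $p$ with probability $\lambda$, and
to one labelled $q$ otherwise.
Lemmas~\ref{lemm:main}, \ref{lemm:T1} and~\ref{lemm:T2} now yield the upper
bound.

\begin{theorem}\label{thrm:mixed}
For every $2\half$-player game graph $G$ there is a stopping game with
$n^{O(\log n)}$ states, built from the graph of $G$, with the following
property.
For all $r:S\to\reals$ and all $\varphi$ nondecreasing in both arguments, if
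the terminal $(p,q)$ pays $\varphi(r(p),r(q))$, then the value of each $\bar s$
is the value of $s$ for the mixed objective.
In particular, for every $\lambda\in[0,1]$, the game $G$ has a conversion with
$n^{O(\log n)}$ states for the $\lambda$-compromise objective.
\end{theorem}

Parity objectives are mixed objectives.
For positive integer priorities $\kappa(s)$, put
$r(s)=(-1)^{\kappa(s)}\kappa(s)$, and let $\varphi(a,b)$ be~1 if $a+b>0$ and~0
otherwise.
A play then pays~1 exactly when the greatest priority seen infinitely often is
even.

\subsection{MDPs with compromise objectives}

With one player the registers are not needed.
Exchanging the players and negating the rewards turns $\lambda$ into
$1-\lambda$, so we may assume that only player~1 has choices.

\medskip\noindent{\bf Transformation to a limsup objective.}
If $p$ lies in some end component, let $g(p)$ be the maximum of $\min r(U)$
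over the end components $U$ containing $p$, and put
$r'(p)=\lambda r(p)+(1-\lambda)g(p)$.
For other states put $r'(p)=\min r(S)$.

\begin{lemma}\label{lemm:mdp}
The $\lambda$-compromise values for $r$ equal the limsup values for $r'$.
For each $p$ there is an acyclic game of polynomial size, independent of $r$
and with terminals labelled by states, whose value is $r'(p)$.
\end{lemma}
\begin{proof}
If $p$ has the greatest reward in an end component $U$, then $r'(p)\ge f(U)$.
So the limsup value for $r'$ is at least $v$.
Conversely, $r'(p)\le v(p)$ for all $p$: from a state $p$ of an end component,
player~1 can obtain $f(U)\ge r'(p)$ for the $U$ that defines $g(p)$.
Under every strategy, the values $v$ along the play form a bounded
supermartingale.
So the expected limsup of $r'$ from $s$ is at most $v(s)$.

For the second claim it suffices to obtain $g(p)$.
Given $\theta$, let $X_0=\{s\mid r(s)\ge\theta\}$.
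Let $X_{i+1}$ consist of the states of $X_i$ that have a nonempty path to $p$
inside $X_i$ and, if probabilistic, have all their successors in $X_i$.
Every end component inside $X_0$ that contains $p$ survives.
If $p$ belongs to the fixed point $X_n$, then the states reachable from $p$
inside $X_n$ form an end component.
So $g(p)\ge\theta$ iff $p\in X_n$.
This describes an AND/OR circuit of polynomial size with inputs
$r(s)\ge\theta$.
Its function is not constant, so constants can be eliminated.
Turn OR gates into player-1 states, AND gates into player-2 states, and inputs
into terminals.
Thresholds commute with maxima and minima, so the value is $g(p)$.
\qed
\end{proof}

We substitute these games for the terminals of the limsup conversion of
Theorem~\ref{thrm:limsup}.

\begin{theorem}\label{thrm:mdp}
For every $\lambda\in[0,1]$, every MDP has a conversion of polynomial size for
the $\lambda$-compromise objective. (The conversion may use both players.)
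\end{theorem}

\subsection{A lower bound for games with compromise objectives}

We fix $0<\lambda<1$ and show that Theorem~\ref{thrm:mixed} is optimal up to
the constant in the exponent.

\medskip\noindent{\bf Rectangle dags.}
Consider a search problem with inputs in $X\times Y$.
A \emph{rectangle dag} for it is a rooted acyclic graph of out-degree at most~2
whose nodes carry sets $X'\times Y'\subseteq X\times Y$.
The root carries $X\times Y$.
The set of an inner node is covered by the sets of its children.
Each leaf has an answer that is valid for all inputs in its set.
We use two known results.
\begin{itemize}
\item For all large $k$ there is an unsatisfiable CNF $\psi$ on $k$ variables,
with three distinct variables per clause, whose resolution refutations need
width $\Omega(k)$~\cite{BW01}.
\item There is an integer constant $\Delta$ with the following
property~\cite{GGKS20}.
Let an unsatisfiable CNF over $K$ variables need resolution width $w$, and put
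$d=K^\Delta$.
Given $x\in\{1,\dots,d\}^K$ and $y\in(\{0,1\}^d)^K$, the task is to find a
clause falsified by the assignment $\zeta=(y_i(x_i))_{i\le K}$.
Every rectangle dag for this task has $K^{\Omega(w)}$ nodes.
\end{itemize}
The second result is proved for arbitrary search problems, so variables that
occur in no clause are allowed.
We pad $\psi$ to $K=2^k$ variables.
Its task then needs rectangle dags with $2^{\Omega(k^2)}$ nodes.

\medskip\noindent{\bf The game graph.}
For each $z\in\{0,1\}^k$, fix a clause of $\psi$ falsified by $z$, and let $V_z$
be the set of its variables.
The deterministic game $G_\psi$ has the following states.
\begin{itemize}
\item At $z\in\{0,1\}^k$, player~1 chooses $j\in\{1,\dots,d\}^{V_z}$ and moves
to $(z,j)$.
\item At $(z,j)$, player~2 chooses $b\in\{0,1\}^{V_z}$ and moves to $(z,j,b)$.
\item If $b\ne z|_{V_z}$, let $i$ be the first variable with $b_i\ne z_i$.
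The only successor of $(z,j,b)$ is $z$ with bit $i$ changed to $b_i$.
We say that $(z,j,b)$ \emph{sets bit $i$ to $b_i$}.
\item If $b=z|_{V_z}$, then $(z,j,b)$ is a \emph{$z$-trap}.
It forms a cycle of length two, without exits, with its own \emph{companion}
state.
\end{itemize}
There are $2^k(1+10d^3)=2^{\Theta(k)}$ states.

\begin{lemma}\label{lemm:dag}
If $G_\psi$ has a conversion with $N$ states for the $\lambda$-compromise
objective, then the task for $\psi$ has a rectangle dag with at most $N^2$
nodes.
\end{lemma}
\begin{proof}
Split the players' choices into binary ones.
This gives a conversion $H$ with at most $N^2$ states.
Let $h_0$ be its state for $0^k$.

\emph{Rewards.}
Let $F$ be the countable field generated by $\lambda$ and the probabilities of
$H$.
Choose reals $\alpha_i$ for $i\le k$ and $\beta_z$ for $z\in\{0,1\}^k$, all
greater than $1/(1-\lambda)$, that together with~1 are linearly independent
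over $F$.
Define $r$ as follows.
\begin{itemize}
\item A state that sets bit $i$ to~1 has reward $(1-\lambda)\alpha_i$, and one
that sets it to~0 has reward $-\lambda\alpha_i$.
\item A $z$-trap has reward $(1-\lambda)\beta_z$, and its companion has reward
$-\lambda\beta_z$.
\item All other states have reward~1.
\end{itemize}
No reward is~0, but every play pays~0.
This is clear if the play enters a trap.
Otherwise some bits change infinitely often, each in both directions.
If $\alpha$ is the largest of their numbers $\alpha_i$, then the limsup is
$(1-\lambda)\alpha$ and the liminf is $-\lambda\alpha$.

For inputs $x$ and $y$, put
\[
A_x=\{(z,j,b)\mid j\ne x|_{V_z}\},\qquad
B_y=\{(z,j,b)\mid b\ne(y_i(j_i))_{i\in V_z}\}.
\]
Obtain $r_x$ from $r$ by subtracting~1 on $A_x$, and $r^y$ from $r$ by adding~1
on $B_y$.
Let $c_x\le c\le c^y$ be the value functions of $H$ for $r_x\le r\le r^y$.
From $0^k$, player~1 can avoid $A_x$ and player~2 can avoid $B_y$.
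Hence $c_x(h_0)\ge0\ge c^y(h_0)$, and all three values at $h_0$ are~0.

\emph{The dag.}
For each state $h$ of $H$ put
\[
R_h=\{x\mid c_x(h)=c(h)\}\times\{y\mid c^y(h)=c(h)\}.
\]
The nodes are the states with $c(h)=0$ and $R_h\neq\emptyset$.
No terminal is a node.
The root is $h_0$, and $R_{h_0}$ contains all inputs.

Let $h$ be a player-1 node and $(x,y)\in R_h$.
Some successor $h'$ has $c_x(h')=0$, and it also has $c^y(h')\le c^y(h)=0$.
So $h'$ is a node and $(x,y)\in R_{h'}$.
The case of player~2 is symmetric.
As the children of a player node we therefore take those successors that are
nodes.

If $h$ is probabilistic, then $R_h\subseteq R_{h'}$ for every successor $h'$,
because $c^y-c_x$ is nonnegative and its value at $h$ is its average over the
successors.
Regard $H$ as an MDP by merging the players, and take a nested ordering for any
rewards.
If all successors of a probabilistic node have $c=0$, then its only child is
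its named successor.
The other probabilistic nodes are the leaves.
Since $H$ is stopping, only terminals can be heads.
So all edges to children descend, and the graph is acyclic.

\emph{The answers.}
Let $h$ be a leaf, and fix a successor $h'$ with $c(h')\ne0$.
Let $(x,y)\in R_h\subseteq R_{h'}$.
Fix a pure memoryless optimal strategy of player~1 for $r_x$, and one of
player~2 for $r^y$.
Let $\mu$ and $\mu'$ be the resulting distributions of the terminal's label,
from $h$ and from $h'$.
Their entries lie in $F$, and the support of $\mu'$ is contained in that of
$\mu$.
We have
\[
c_x(h)\le\mu\cdot r_x\le\mu\cdot r\le\mu\cdot r^y\le c^y(h),
\]
and likewise for $h'$ and $\mu'$.
In both chains the two ends are equal.
So $\mu\cdot r=0$, $\mu'\cdot r=c(h')$, and $\mu$ vanishes on $A_x\cup B_y$.

Every state $(z,j,b)$ outside $A_x\cup B_y$ has $b=\zeta|_{V_z}$.
Hence all states in the support of $\mu$ that set bit $i$ set it to $\zeta_i$,
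and their rewards have the same sign.
By linear independence, the coefficients of~1 and of each $\alpha_i$ in
$\mu\cdot r$ are~0.
So $\mu$, and therefore $\mu'$, is supported on traps and companions.

It follows that $c(h')$ is a nonzero $F$-linear combination of the $\beta_z$.
Let $z$ be the first index with a nonzero coefficient.
It is determined by the number $c(h')$, so it does not depend on $(x,y)$.
The distribution $\mu'$, and therefore $\mu$, gives positive weight to a
$z$-trap or its companion.
The coefficient of $\beta_z$ in $\mu\cdot r$ is~0, so $\mu$ gives positive
weight to some $z$-trap $(z,j,b)$.
Then $\zeta|_{V_z}=b=z|_{V_z}$.
So the clause fixed for $z$ is a valid answer on all of $R_h$.
\qed
\end{proof}

Hence $N^2\ge2^{\Omega(k^2)}$, while $G_\psi$ has $2^{\Theta(k)}$ states.
Adding isolated absorbing states covers the intermediate sizes.

\begin{theorem}\label{thrm:lower}
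For all large $n$ there is a deterministic game graph with $n$ states such
that, for every $0<\lambda<1$, each of its conversions for the
$\lambda$-compromise objective has $n^{\Omega(\log n)}$ states.
Thus the worst-case size of conversions of $2\half$-player game graphs is
polynomial for $\lambda\in\{0,1\}$, and is $n^{\Theta(\log n)}$ for
$0<\lambda<1$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AG13}
M.~Akian and S.~Gaubert.
Policy iteration for perfect information stochastic mean payoff games with
bounded first return times is strongly polynomial.
arXiv:1310.4953, 2013.

\bibitem{AM09}
D.~Andersson and P.B. Miltersen.
The complexity of solving stochastic games on graphs.
In {\em ISAAC'09}. Springer, 2009.

\bibitem{ACIT26}
A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke.
Approximating the values of concurrent stochastic games in polynomial time.
arXiv:2612.28612, 2026.

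\bibitem{BW01}
E.~Ben-Sasson and A.~Wigderson.
Short proofs are narrow---resolution made simple.
{\em Journal of the ACM}, 48(2):149--169, 2001.

\bibitem{BKZ25}
R.~Berthon, J.-P. Katoen, and Z.~Zhou.
A direct reduction from stochastic parity games to simple stochastic games.
arXiv:2506.06223, 2025.

\bibitem{Bou93}
F.~Bourdoncle.
Efficient chaotic iteration strategies with widenings.
In {\em Formal Methods in Programming and Their Applications}. Springer, 1993.

\bibitem{CJKLS17}
C.S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
Deciding parity games in quasipolynomial time.
In {\em STOC'17}. ACM, 2017.

\bibitem{CH08}
K.~Chatterjee and T.A. Henzinger.
Probabilistic systems with limsup and liminf objectives.
arXiv:0809.1465, 2008.

\bibitem{CJH03}
K.~Chatterjee, M.~Jurdzi\'nski, and T.A. Henzinger.
Simple stochastic parity games.
In {\em CSL'03}. Springer, 2003.

\bibitem{Con92}
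A.~Condon.
The complexity of stochastic games.
{\em Information and Computation}, 96(2):203--224, 1992.

\bibitem{CDFJLP19}
W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski, R.~Lazi\'c, and
P.~Parys.
Universal trees grow inside separating automata: Quasi-polynomial lower bounds
for parity games.
In {\em SODA'19}. SIAM, 2019.

\bibitem{GGKS20}
A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov.
Monotone circuit lower bounds from resolution.
{\em Theory of Computing}, 16(13):1--30, 2020.

\bibitem{Gim07}
H.~Gimbert.
Pure stationary optimal strategies in Markov decision processes.
In {\em STACS'07}. Springer, 2007.

\bibitem{GK}
H.~Gimbert and E.~Kelmendi.
Submixing and shift-invariant stochastic games.
{\em International Journal of Game Theory}, 52, 2023. arXiv:1401.6575.

\bibitem{Jur00}
M.~Jurdzi\'nski.
Small progress measures for solving parity games.
In {\em STACS'00}. Springer, 2000.

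\bibitem{KW90}
M.~Karchmer and A.~Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
{\em SIAM Journal on Discrete Mathematics}, 3(2):255--265, 1990.

\bibitem{KRSW20}
J.~K\v{r}et\'insk\'y, E.~Ramneantu, A.~Slivinskiy, and M.~Weininger.
Comparison of algorithms for simple stochastic games.
arXiv:2009.10882, 2020.

\bibitem{Leh18}
K.~Lehtinen.
A modal $\mu$ perspective on solving parity games in quasi-polynomial time.
In {\em LICS'18}. ACM, 2018.

\bibitem{MS96}
A.~Maitra and W.~Sudderth.
{\em Discrete Gambling and Stochastic Games}.
Springer, 1996.

\bibitem{Par20}
P.~Parys.
Parity games: Another view on Lehtinen's algorithm.
In {\em CSL'20}. LIPIcs, 2020.

\end{thebibliography}

\end{document}
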